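\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ent}{ent}

\begin{document}
\title{Derivatives and Monotonicity of the Poincar\'e and Log-Sobolev Constants of Gibbs Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For a bounded measurable Hamiltonian on a bounded Lipschitz domain, we compute the one-sided derivatives of the Poincar\'e and Log-Sobolev constants in the inverse temperature $\beta$, with no non-degeneracy assumption. For every Gibbs measure with a convex Hamiltonian on a convex domain of $\R^d$, we deduce that the Poincar\'e constant satisfies $|1+\beta\partial_\beta\log\alpha_\beta|\le\sqrt d$ for almost every $\beta>0$. The order $\sqrt d$ is optimal. As an application of the Log-Sobolev formula, we answer a question of Sieber: the Log-Sobolev constant of the single-spin measure of the $O(2)$ model, taken on the interval $(-\pi,\pi)$, decreases strictly from $8$ to $2$.
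\end{abstract}

\section{Introduction and Main Results}

The Poincar\'e and Log-Sobolev constants of a Gibbs measure govern the relaxation of the associated Langevin diffusion, in variance and in entropy respectively; see \cite{BGL} for background. They are rarely known explicitly, and this article studies how they respond to a change of temperature.

Let $U\subset\R^d$ be a domain and $H:U\to\R$ a Hamiltonian. We set
\[
d\mu_\beta=Z_\beta^{-1}e^{-\beta H}\mathbf 1_U\,dx,\qquad \E_\beta(f)=\int|\nabla f|^2\,d\mu_\beta,\qquad L_\beta=\Delta-\beta\nabla H\cdot\nabla,
\]
where $Z_\beta$ is the normalization. The \emph{Poincar\'e constant} $\alpha_\beta$ and the \emph{Log-Sobolev constant} $\varpi_\beta$ are the least numbers for which
\[
\var_{\mu_\beta}(f)\le\alpha_\beta\E_\beta(f),\qquad
\ent_{\mu_\beta}(f^2):=\int f^2\log\frac{f^2}{\|f\|_\beta^2}\,d\mu_\beta\le\varpi_\beta\E_\beta(f)
\]
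hold on $H^1(U,\mu_\beta)$. Here $\|\cdot\|_\beta$ is the norm of $L^2(\mu_\beta)$. One always has $\varpi_\beta\ge2\alpha_\beta$.

Sieber \cite[Theorem 1.1]{S} considered bounded $U$ and $H\in W^{1,\infty}(U)$. Assuming that the first non-zero eigenvalue of $L_\beta$ is simple, with normalized eigenfunction $\varphi$, he proved that
\begin{equation}\label{eq:sieber}
\partial_\beta\log\alpha_\beta=-\alpha_\beta\int\varphi\,\nabla H\cdot\nabla\varphi\,d\mu_\beta.
\end{equation}
Our first result dispenses with simplicity and with the regularity of $H$, and it also covers the Log-Sobolev constant.

Let $\PP_\beta$ be the set of centered $\varphi$ with $\|\varphi\|_\beta=1$ that give equality in the Poincar\'e inequality. Let $\LS_\beta$ be the possibly empty set of non-constant $f\ge0$ with $\|f\|_\beta=1$ that give equality in the Log-Sobolev inequality. With $\Phi(s)=s^2\log s^2-s^2+1\ge 0$, put
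\begin{align*}
p_\beta(\varphi)&=\int H\big(\alpha_\beta|\nabla\varphi|^2-\varphi^2\big)\,d\mu_\beta,\\
s_\beta(f)&=\frac1{\ent_{\mu_\beta}(f^2)}\int H\big(\varpi_\beta|\nabla f|^2-\Phi(f)\big)\,d\mu_\beta,
\end{align*}
and define two sets of real numbers by
\[
A_\beta=p_\beta(\PP_\beta),\qquad
B_\beta=\begin{cases}s_\beta(\LS_\beta)&\text{if }\varpi_\beta>2\alpha_\beta,\\ s_\beta(\LS_\beta)\cup A_\beta&\text{if }\varpi_\beta=2\alpha_\beta.\end{cases}
\]

\begin{theorem}[Bounded domain]\label{thm:bounded}
Let $U$ be a bounded Lipschitz domain and $H\in L^\infty(U)$. Then $\log\alpha_\beta$ and $\log\varpi_\beta$ are Lipschitz in $\beta\in\R$. Their right and left derivatives exist at every $\beta$ and are given by
\begin{align}
\partial^+_\beta\log\alpha_\beta&=\max A_\beta,&\partial^-_\beta\log\alpha_\beta&=\min A_\beta,\label{eq:dP}\\
\partial^+_\beta\log\varpi_\beta&=\max B_\beta,&\partial^-_\beta\log\varpi_\beta&=\min B_\beta.\label{eq:dLS}
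\end{align}
If $H\in W^{1,\infty}(U)$, then $p_\beta(\varphi)$ equals the right-hand side of \eqref{eq:sieber} for all $\varphi\in\PP_\beta$.
\end{theorem}

On the whole space, classical perturbation theory gives the following counterpart.

\begin{theorem}[Unbounded domain]\label{thm:unbounded}
Let $U=\R^d$ and $H\in C^2(\R^d)$. Assume that $Z_\beta<\infty$ for all $\beta>0$, and that $\delta|\nabla H|^2-\Delta H\to\infty$ as $|x|\to\infty$ for all $\delta>0$. Then \eqref{eq:dP} holds at every $\beta>0$, with $p_\beta(\varphi)$ defined as the right-hand side of \eqref{eq:sieber}.
\end{theorem}

The growth condition follows from the conditions of \cite[Theorem 1.2]{S}. That theorem also asserts that $\alpha_\beta$ is analytic, which can fail for $d\ge2$.

\begin{example}
Let $H(x,y)=x^2/2+y^2+2\cos y$. The Poincar\'e constant of the $y$-marginal is at most $e^{4\beta}/(2\beta)$ by bounded perturbation. Tensorization thus gives $\alpha_\beta=1/\beta$ for small $\beta$. Since $y^2+2\cos y$ has a quartic minimum, the variance of $y$ is of order $\beta^{-1/2}$ for large $\beta$. Hence $\alpha_\beta$ is not analytic on $(0,\infty)$.
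\end{example}

We next turn to the size and the sign of the derivative. In one dimension, $\alpha_\beta$ is non-increasing if $H$ is even and non-decreasing in $|x|$, by a comparison result of Roustant, Barthe and Iooss \cite{RBI}; the strict version is \cite[Theorem 1.4]{S}. Barthe and Klartag \cite[Theorem 17]{BK} extended the comparison to unconditional log-concave perturbations of even log-concave product measures. Klartag and Putterman \cite{KP} proved spectral monotonicity for log-concave measures along a different deformation, the heat flow. Our next theorem requires no symmetry, no smoothness and no discreteness of the spectrum.

\begin{theorem}[Convex Hamiltonians]\label{thm:convex}
Let $U\subset\R^d$ be open and convex. Assume that $H-\frac\kappa2|x|^2$ is convex for some $\kappa\ge0$ and that $Z_1<\infty$. Then $\alpha_\beta$ is locally Lipschitz on $(0,\infty)$ and
\begin{equation}\label{eq:convex}
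\big|1+\beta\,\partial_\beta\log\alpha_\beta\big|\le\sqrt{d\,(1-\kappa\beta\alpha_\beta)}\qquad\text{for a.e. }\beta>0.
\end{equation}
In particular, $\beta^{1-\sqrt d}\alpha_\beta$ is non-increasing and $\beta^{1+\sqrt d}\alpha_\beta$ is non-decreasing. In neither of these two statements can $\sqrt d$ be replaced by $o(\sqrt d)$.
\end{theorem}

For $d=1$, the constant $\alpha_\beta$ itself is therefore non-increasing, and strictly decreasing if $\kappa>0$. This removes the evenness and boundedness assumptions from \cite[Corollary 1.5]{S}. In this dimension both signs of equality occur in \eqref{eq:convex}, namely for $H=0$ on an interval and for $H=|x|$ on $\R$. In each dimension $d\ge2$, monotonicity of $\alpha_\beta$ fails for some even convex $H$ (Example \ref{ex:cube}).

For the Log-Sobolev constant, the assumptions of \cite[Theorem 1.4]{S} do not imply monotonicity \cite[Example 4.3]{S}. Sieber raised the problem of proving it for the single-spin measure of the $O(2)$ model,
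\begin{equation}\label{eq:spin}
d\mu_\beta=Z_\beta^{-1}e^{\beta\cos x}\,dx,\qquad U=(-\pi,\pi),
\end{equation}
and left it open \cite[Section 4]{S}. He did show that $\varpi_\beta$ stays between two positive constants \cite[Theorem 5.1]{S}. Our last main result solves the problem and identifies the zero-temperature limit.

\begin{theorem}\label{thm:spin}
The Log-Sobolev constant of \eqref{eq:spin} is strictly decreasing on $[0,\infty)$, from $\varpi_0=8$ to the limit $2$. Moreover,
\begin{equation}\label{eq:rate}
2+\frac1{4\beta}\le\varpi_\beta\le2+\frac7{\beta-2}\qquad\text{for }\beta\ge3.
\end{equation}
\end{theorem}

The value $\varpi_0=8$ is classical, see e.g.\ \cite{GMW}. The closest earlier result is due to Demin \cite{D}. By a partly computer-assisted argument, he proved that the best constant for \emph{periodic} functions is $2$ at every $\beta$, with extremal function $e^{-\beta\cos x}$. For the lattice model, whose spins live on the circle, his constant is the relevant one. On the interval, the constant is larger and depends on $\beta$, and we have no formula for the extremals. We use Demin's extremal as a comparison function, but we do not use his theorem.

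The article is organized as follows. Section \ref{sec:tools} contains two compactness lemmas, and Section \ref{sec:proofs} proves Theorems \ref{thm:bounded}, \ref{thm:unbounded} and \ref{thm:convex}. The monotonicity in Theorem \ref{thm:spin} is established in Section \ref{sec:spin}, and the bounds \eqref{eq:rate} in Section \ref{sec:saturation}.

\section{The Constants as Variational Problems}\label{sec:tools}

We write $\mu(f)=\int f\,d\mu$. The letter $C$ denotes constants that may change from line to line.

\subsection{Almost Extremal Functions}

Let $U$ and $H$ be as in Theorem \ref{thm:bounded}, so that $\alpha_\beta$ and $\varpi_\beta$ are positive and finite. For non-constant $f\ge0$ in $H^1(U)$ define
\[
Q_\gamma(f)=\frac{\ent_{\mu_\gamma}(f^2)}{\E_\gamma(f)},\qquad D_\gamma(f)=\partial_\gamma\log Q_\gamma(f).
\]
Both are invariant under scaling of $f$, and $\varpi_\gamma=\sup_fQ_\gamma(f)$. Differentiation under the integral gives
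\begin{equation}\label{eq:D}
D_\gamma(f)=\frac{\mu_\gamma(H|\nabla f|^2)}{\mu_\gamma(|\nabla f|^2)}-\frac{\mu_\gamma(H\Phi(f))}{\mu_\gamma(\Phi(f))}\qquad\text{if }\|f\|_\gamma=1.
\end{equation}
For the Rayleigh quotient $\var_{\mu_\gamma}(f)/\E_\gamma(f)$, the same formula holds with $(f-\mu_\gamma(f))^2$ in place of $\Phi(f)$.

Rothaus \cite{R} showed that either the Log-Sobolev inequality has a non-constant extremal or $\varpi=2\alpha$. We need a sequential version of this alternative.

\begin{lemma}\label{lem:compact}
If $\gamma_n\to\beta$ and $Q_{\gamma_n}(f_n)\to\varpi_\beta$, then a subsequence of $D_{\gamma_n}(f_n)$ converges to an element of $B_\beta$.
\end{lemma}

\begin{proof}
Normalize $\|f_n\|_{\gamma_n}=1$. Fix $q\in(2,3)$ such that $H^1(U)$ embeds compactly in $L^q(U)$, and note that
\begin{equation}\label{eq:Phi}
|\Phi(1+s)-2s^2|\le C|s|^q\qquad(s\ge-1).
\end{equation}
By the Jensen and Sobolev inequalities,
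\[
Q_{\gamma_n}(f_n)\,\E_{\gamma_n}(f_n)\le\frac2{q-2}\log\mu_{\gamma_n}(f_n^q)\le C+C\log\big(1+\E_{\gamma_n}(f_n)\big).
\]
Hence $(f_n)$ is bounded in $H^1$. Along a subsequence, $f_n\to f$ weakly in $H^1$ and strongly in $L^q$, and so $\Phi(f_n)\to\Phi(f)$ in $L^1$. The densities of $\mu_{\gamma_n}$ converge uniformly. Therefore
\[
\varpi_\beta\E_\beta(f)\le\varpi_\beta\lim_n\E_{\gamma_n}(f_n)=\ent_{\mu_\beta}(f^2)\le\varpi_\beta\E_\beta(f),
\]
and $f_n\to f$ strongly in $H^1$. If $f$ is not constant, then $f\in\LS_\beta$ and $D_{\gamma_n}(f_n)\to s_\beta(f)$.

Otherwise $f=1$ and $\delta_n^2:=\E_{\gamma_n}(f_n)\to0$. Put $\varphi_n=(f_n-1)/\delta_n$. Since
\[
0\le1-\mu_{\gamma_n}(f_n)\le\var_{\mu_{\gamma_n}}(f_n)\le C\delta_n^2,
\]
the means of $\varphi_n$ tend to zero. A subsequence of $(\varphi_n)$ thus converges, weakly in $H^1$ and strongly in $L^q$, to a centered $\varphi$. By \eqref{eq:Phi}, $\delta_n^{-2}\Phi(f_n)\to2\varphi^2$ in $L^1$. Consequently
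\[
\varpi_\beta=2\|\varphi\|_\beta^2\le2\alpha_\beta\E_\beta(\varphi)\le2\alpha_\beta\le\varpi_\beta.
\]
Equality holds throughout. So $\varpi_\beta=2\alpha_\beta$, $\varphi/\sqrt{\alpha_\beta}\in\PP_\beta$, and $\varphi_n\to\varphi$ strongly in $H^1$. By \eqref{eq:D}, $D_{\gamma_n}(f_n)\to p_\beta(\varphi/\sqrt{\alpha_\beta})\in B_\beta$.
\end{proof}

\subsection{Exhaustion of Log-Concave Measures}

We use two known facts. First, the Poincar\'e constant of a log-concave probability measure $\mu$ satisfies
\begin{equation}\label{eq:bobkov}
\alpha(\mu)\le C\int|x-x_0|^2\,d\mu<\infty
\end{equation}
for every $x_0$, with a universal constant $C$ \cite{B}. Second, $\int e^{t|x|}\,d\mu<\infty$ whenever $t<2/\sqrt{\alpha(\mu)}$ \cite[Proposition 4.4.2]{BGL}.

\begin{lemma}\label{lem:exhaust}
Let $V$ be convex on the open convex set $U$, and let $\mu\propto e^{-V}\mathbf 1_U\,dx$ be a probability measure. If smooth convex domains $U_n\Subset U$ increase to $U$, then $\alpha(\mu(\cdot\,|\,U_n))\to\alpha(\mu)$.
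\end{lemma}

\begin{proof}
Let $\lambda_n$ and $\lambda$ be the reciprocals of these constants. Restricting test functions to $U_n$ shows that $\limsup\lambda_n\le\lambda$. It remains to prove that every subsequential limit $\lambda_*$ of $(\lambda_n)$ is at least $\lambda$. We may assume $0\in U_1$ and $V(0)=0$, so that $x\cdot\nabla V\ge V$ almost everywhere.

Fix a ball $B\Subset U$ centered at $0$ and let $0<t<2\sqrt\lambda$. For $x\in U$ and $y\in\frac12(x+B)$, convexity gives $t|y|-V(y)\ge\frac12(t|x|-V(x))-C$. As $e^{t|y|-V(y)}$ is integrable, it follows that
\begin{equation}\label{eq:growth}
V(x)\ge t|x|-C_t\qquad(x\in U).
\end{equation}
The vector field $X=\sqrt\lambda\,x/\sqrt{1+|x|^2}$ points outward on $\partial U_n$. Hence $\int_{U_n}\operatorname{div}(r^2Xe^{-V})\,dx\ge0$ for $r\in H^1(U_n)$. Together with $2rX\cdot\nabla r\le|\nabla r|^2+\lambda r^2$, this yields
\begin{equation}\label{eq:hardy}
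\int_{U_n}w\,r^2\,d\mu\le\int_{U_n}|\nabla r|^2\,d\mu,\qquad w=\frac{\sqrt\lambda\,(V-d)}{\sqrt{1+|x|^2}}-\lambda.
\end{equation}
Let $\eta>0$. By \eqref{eq:growth}, $w$ is bounded below, and for large $M$ we have $w\ge\lambda-\eta$ outside the bounded convex set $K=\{V<M\}$.

Let $\varphi_n$ be a first non-constant eigenfunction on $U_n$, with $\int_{U_n}\varphi_n^2\,d\mu=1$. Along a further subsequence there is $\varphi\in H^1(U,\mu)$ such that $\mathbf 1_{U_n}(\varphi_n,\nabla\varphi_n)\to(\varphi,\nabla\varphi)$ weakly in $L^2(\mu)$ and $\varphi_n\to\varphi$ in $L^2_{\rm loc}(U)$. The limit $\varphi$ is centered, and $r_n=\varphi_n-\varphi$ satisfies
\[
\int_{U_n}r_n^2\,d\mu\to1-\mu(\varphi^2),\qquad\int_{U_n}|\nabla r_n|^2\,d\mu\to\lambda_*-\mu(|\nabla\varphi|^2).
\]
The convex sets $K\cap U_n$ lie between two fixed balls, so they satisfy a uniform Sobolev inequality. Since $V$ is bounded on $K$, the norms $\|r_n\|_{L^q(K\cap U_n)}$ are bounded for some $q>2$. With the local convergence, this gives $\int_{K\cap U_n}r_n^2\,d\mu\to0$. Applying \eqref{eq:hardy} to $r_n$, we obtain
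\[
\lambda_*-\mu(|\nabla\varphi|^2)\ge(\lambda-\eta)\big(1-\mu(\varphi^2)\big).
\]
Finally $\mu(|\nabla\varphi|^2)\ge\lambda\mu(\varphi^2)$, and hence $\lambda_*\ge\lambda-\eta$.
\end{proof}

\section{Proofs of the General Results}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
We follow the usual envelope argument of Danskin. By \eqref{eq:D}, $|D_\gamma(f)|\le2\|H\|_\infty$. Thus the functions $\gamma\mapsto\log Q_\gamma(f)$ are uniformly Lipschitz, and so is their supremum $\log\varpi_\gamma$.

For $f\in\LS_\beta$ we have $\varpi_\gamma\ge Q_\gamma(f)$, with equality at $\gamma=\beta$. If $\varpi_\beta=2\alpha_\beta$ and $\varphi\in\PP_\beta$, the same is true with $2\var_{\mu_\gamma}(\varphi)/\E_\gamma(\varphi)$ on the right. The lower right Dini derivative of $\log\varpi$ at $\beta$ is therefore at least $\sup B_\beta$.

Now let $\beta_n\downarrow\beta$ realize the upper right Dini derivative. Choose $f_n$ with $\log Q_{\beta_n}(f_n)\ge\log\varpi_{\beta_n}-(\beta_n-\beta)^2$. Since $Q_\beta(f_n)\le\varpi_\beta$, the mean value theorem provides $\gamma_n\in(\beta,\beta_n)$ with
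\[
\frac{\log\varpi_{\beta_n}-\log\varpi_\beta}{\beta_n-\beta}\le D_{\gamma_n}(f_n)+\beta_n-\beta.
\]
The Lipschitz bound gives $Q_{\gamma_n}(f_n)\to\varpi_\beta$. By Lemma \ref{lem:compact}, the upper Dini derivative is at most some element of $B_\beta$. So $B_\beta$ has a maximum, and this maximum is the right derivative. Replacing $(H,\beta)$ by $(-H,-\beta)$ gives the left derivative.

The same argument applied to the Rayleigh quotient proves \eqref{eq:dP}. Here Lemma \ref{lem:compact} is replaced by Rellich's theorem: a centered, normalized maximizing sequence has a subsequence converging in $L^2$ and weakly in $H^1$ to an element of $\PP_\beta$, and the convergence is strong because the energies converge. For the last assertion, test the eigenvalue equation against $H\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unbounded}]
As in \cite{S}, the unitary substitution $\psi=Z_\beta^{-1/2}e^{-\beta H/2}\varphi$ turns $\E_\beta$ into the form
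\[
q_\beta(\psi)=\int\big(|\nabla\psi|^2+W_\beta\psi^2\big)\,dx,\qquad W_\beta=\frac{\beta^2}4|\nabla H|^2-\frac\beta2\Delta H.
\]
Compactly supported $C^1$ functions are a core for both forms. By assumption, $W_\beta-\frac{\beta^2}8|\nabla H|^2\to\infty$. It follows that $W_\beta\to\infty$ and $|\nabla H|^2+|\Delta H|\le C(W_\beta+C)$. Near each $\beta>0$, the forms therefore define a self-adjoint holomorphic family of type (B) with compact resolvent.

For such a family, each eigenvalue splits into analytic branches, whose slopes are the eigenvalues of the form $\partial_\beta q_\beta$ restricted to the eigenspace \cite[Chapter VII, \S\S3--4]{K}. Integration by parts on the core, extended by continuity, gives
\[
(\partial_\beta q_\beta)(\psi)=\frac12\int\big(\beta|\nabla H|^2-\Delta H\big)\varphi^2\,d\mu_\beta=\int\varphi\,\nabla H\cdot\nabla\varphi\,d\mu_\beta.
\]
The lowest eigenvalue is always $0$ and simple. Thus, for $\gamma$ near $\beta$, $1/\alpha_\gamma$ is the minimum of the branches through $1/\alpha_\beta$, and \eqref{eq:dP} follows.
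\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Integrable log-concave functions decay exponentially, so $Z_\beta<\infty$ for all $\beta>0$.

Suppose first that $U$ is smooth and bounded and that $H\in C^\infty(\overline U)$. Any $\varphi\in\PP_\beta$ is then a smooth Neumann eigenfunction, and $\beta\nabla H\cdot\nabla\varphi=\Delta\varphi+\varphi/\alpha_\beta$. Inserting this into \eqref{eq:sieber} eliminates the Hamiltonian from the integrand:
\[
1+\beta p_\beta(\varphi)=-\alpha_\beta\int\varphi\,\Delta\varphi\,d\mu_\beta.
\]
On a convex domain, the weighted Bochner--Reilly formula \cite{KM} gives
\[
\int(L_\beta\varphi)^2\,d\mu_\beta\ge\int\big(\|\nabla^2\varphi\|_{\rm HS}^2+\beta\,\nabla^2H(\nabla\varphi,\nabla\varphi)\big)\,d\mu_\beta
\]
for functions with vanishing normal derivative. Hence $\alpha_\beta^{-2}\ge\frac1d\|\Delta\varphi\|_\beta^2+\kappa\beta/\alpha_\beta$. By Cauchy--Schwarz, $|1+\beta p_\beta(\varphi)|^2\le d(1-\kappa\beta\alpha_\beta)$. Theorem \ref{thm:bounded} now yields
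\begin{equation}\label{eq:integrated}
\Big|\log\frac{\gamma\alpha_\gamma}{\beta\alpha_\beta}\Big|\le\int_\beta^\gamma\sqrt{d(1-\kappa t\alpha_t)}\,\frac{dt}t\qquad(0<\beta<\gamma).
\end{equation}

This inequality is preserved when $t\mapsto\alpha_t$ converges pointwise to a positive finite limit. In the general case, take $U_n$ as in Lemma \ref{lem:exhaust}. Mollification preserves the convexity assumption and approximates $H$ uniformly on $\overline{U_n}$, so \eqref{eq:integrated} holds for $H$ on $U_n$. By Lemma \ref{lem:exhaust}, it holds on $U$. This proves the Lipschitz property, \eqref{eq:convex}, and the two monotonicity statements.

To see that the order $\sqrt d$ is optimal, put $n=d-1$ and consider the truncated cones
\[
U=\{(t,y)\in I\times\R^n:|y|<t/n\},\qquad H(t,y)=t,
\]
with $I=(0,n)$ or $I=(n,\infty)$. The law of $t$ has density proportional to $t^ne^{-\beta t}$ on $I$. By \eqref{eq:bobkov},
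\[
\var_{\mu_\beta}(t)\le\alpha_\beta\le C\big(1+\mu_\beta((t-n)^2)\big).
\]
At $\beta=1$, the law of $|t-n|/\sqrt n$ converges to that of the modulus of a standard Gaussian, whose variance is $1-2/\pi$. Thus $\alpha_1\ge n/4$ for large $n$.

Let $\beta=1-K/\sqrt n$ for the first choice of $I$, and $\beta=1+K/\sqrt n$ for the second. The density of $|t-n|$ then has logarithmic derivative at most $-K/\sqrt n$. Comparison with an exponential law gives $\mu_\beta((t-n)^2)\le2n/K^2$. For a large universal $K$ and all large $n$, we get $\alpha_\beta\le\alpha_1/e$. So $\log\alpha$ rises by at least $1$ across $[1-K/\sqrt n,1]$ in the first case, and falls by at least $1$ across $[1,1+K/\sqrt n]$ in the second.
\end{proof}

\begin{example}\label{ex:cube}
This is adapted from a remark in \cite[Section 3.1]{BK}. Let $d\ge2$, $U=(-\frac12,\frac12)^d$, and let $H$ be the distance to the line through a main diagonal. As $\beta\to\infty$, $\mu_\beta$ converges to the uniform law on that diagonal. Testing with a linear function gives $\liminf_{\beta\to\infty}\alpha_\beta\ge d/12>\pi^{-2}=\alpha_0$.
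\end{example}

\section{Application: The Single-Spin Measure of the $O(2)$ Model}\label{sec:spin}

From now on, $H=-\cos x$ on $(-\pi,\pi)$. We fix $\beta>0$ and abbreviate
\[
\mu=\mu_\beta,\qquad\rho=e^{\beta\cos x},\qquad m=\mu(\cos x),\qquad c=\frac{\varpi_\beta}2,\qquad\eps=1-\frac1c.
\]
Symmetry and integration by parts give $Z_{-\beta}=Z_\beta$, $\mu_{-\beta}(\cos x)=-m$ and $\beta\mu_{\pm\beta}(\sin^2x)=m$. Since $m=I_1(\beta)/I_0(\beta)$, the power series of the Bessel functions show that $0<m\le\beta/2$.

Our aim is to prove that $s_\beta(f)<0$ for every $f\in\LS_\beta$. We express $s_\beta(f)$ as an integral of $f'^2$ against a weight that changes sign once on $(0,\pi)$. This integral vanishes for $f_*=e^{-\beta\cos x}$, and we then show that $|f'/f_*'|$ decreases in $|x|$.

\subsection{Extremal Functions}

For $b>0$, call a smooth $f>0$ on $[-\pi,\pi]$ a \emph{$b$-solution} if
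\begin{equation}\label{eq:EL}
b\,(f''-\beta f'\sin x)=-f\log f,\qquad f'(\pm\pi)=0,\qquad\mu(f^2)=1.
\end{equation}
Put $\nu=f^2\mu$. Testing \eqref{eq:EL} against $f\chi^2$ gives the first of the following identities, and the second is the definition of entropy. For $\chi\in H^1$,
\begin{equation}\label{eq:ground}
\begin{aligned}
2b\,\E_\beta(f\chi)&=2b\,\nu(\chi'^2)+\nu(\chi^2\log f^2),\\
\ent_\mu(f^2\chi^2)&=\ent_\nu(\chi^2)+\nu(\chi^2\log f^2).
\end{aligned}
\end{equation}
The function $f_*$ is a $1$-solution, with $\nu=\mu_{-\beta}$.

\begin{lemma}\label{lem:lower}
We have
\begin{equation}\label{eq:eps}
\eps\ge\min\Big\{\frac59,\ \frac{5+4\beta}{9+4\beta+32\beta^2}\Big\}.
\end{equation}
Consequently $c>1$, and
\begin{equation}\label{eq:F}
\eps\Big(2+\frac{\beta^2-t^2}t\Big)e^t\ge1\qquad\text{for }0<t\le\beta.
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu=\mu_{-\beta}$, $s=\sin(x/2)$ and $\chi=\cos(x/4)+\sin(x/4)$. Then $\chi^2=1+s$ and $\chi'^2=(1-s)/16$. The even part of $(1+s)\log(1+s)$ is at least $s^2/2+s^4/12$. Moreover $\nu(s^2)=(1+m)/2$ and $\nu(s^4)=(2+2m-m/\beta)/4\ge3/8$. Hence $\ent_\nu(\chi^2)\ge(9+8m)/32$. Also $\nu(\chi^2\log f_*^2)=2\beta m$. By \eqref{eq:ground}, the Log-Sobolev inequality for $f_*\chi$ gives
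\[
\frac1c\le\frac{1/8+2\beta m}{(9+8m)/32+2\beta m},\qquad\text{that is,}\qquad\eps\ge\frac{5+8m}{9+8m+64\beta m}.
\]
The last expression is monotone in $m\in[0,\beta/2]$, and its values at the endpoints give \eqref{eq:eps}.

The function $F(t)=(2+\beta^2/t-t)e^t$ has derivative $(t-1)(\beta^2/t^2-1)e^t$. Its minimum on $(0,\beta]$ is thus $2e^\beta$ if $\beta\le1$, and $e(1+\beta^2)$ if $\beta\ge1$. Both exceed $9/5$, so only the second term in \eqref{eq:eps} needs attention. For $\beta\le1$, we use $2e^\beta\ge2+2\beta+\beta^2$ and
\[
(2+2\beta+\beta^2)(5+4\beta)-(9+4\beta+32\beta^2)=(1-\beta)(1+15\beta-4\beta^2)\ge0.
\]
For $\beta=1+r\ge1$, we use $e>8/3$ and
\[
8(1+\beta^2)(5+4\beta)-3(9+4\beta+32\beta^2)=9+4r+40r^2+32r^3>0.\qedhere
\]
\end{proof}

Miclo \cite{M} proved that one-dimensional Log-Sobolev constants are determined by monotone functions. We need strict monotonicity of every extremal, which we obtain from a nodal domain argument in the style of Courant.

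\begin{lemma}\label{lem:monotone}
Every $f\in\LS_\beta$ is a $c$-solution. After a reflection if necessary, $f'>0$ on $(-\pi,\pi)$ and $f(-\pi)<1$.
\end{lemma}

\begin{proof}
The function $f$ minimizes $2c\,\E_\beta(f)-\ent_\mu(f^2)$ on $H^1$. It is therefore of class $C^2$ and satisfies \eqref{eq:EL}. At a zero of $f$ we would also have $f'=0$, and Osgood's uniqueness theorem, which applies to the nonlinearity $s\log|s|$, would force $f\equiv0$. So $f$ is positive and smooth.

By \eqref{eq:ground}, $\nu=f^2\mu$ also satisfies a Log-Sobolev inequality with constant $2c$. Hence both $\mu$ and $\nu$ satisfy a Poincar\'e inequality with constant $c$. The function $u=\log f$ takes both signs and solves $cL_\beta u=-u-cu'^2$. On a component $I$ of $\{u\neq0\}$, the product $uu'$ vanishes at both endpoints, and integration by parts gives
\[
c\int_Iu'^2\,d\mu=\int_I(u^2+cuu'^2)\,d\mu,\qquad c\int_Iu'^2\,d\nu=\int_I(u^2-cuu'^2)\,d\nu.
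\]
If $u<0$ on two components $I$ and $J$, a non-zero combination of $u\mathbf 1_I$ and $u\mathbf 1_J$ with $\mu$-mean zero would violate the Poincar\'e inequality for $\mu$. Two positive components are excluded in the same way, using $\nu$.

By uniqueness for the differential equation, $u$ and $u'$ have no common zero. Up to reflection, then, $u<0$ on $[-\pi,x_*)$ and $u>0$ on $(x_*,\pi]$ for some $x_*$. Since $c(\rho f')'=-\rho fu$, the function $\rho f'$ first increases and then decreases, strictly in both cases. It vanishes at $\pm\pi$, so it is positive in between.
\end{proof}

\subsection{A Formula for the Derivative}

Define the odd function
\[
k(x)=e^{-\beta\cos x}\int_0^x(\cos y-m)\,e^{\beta\cos y}\,dy.
\]
It vanishes at $0$ and $\pm\pi$, and $k'=\beta k\sin x+\cos x-m$. Let $g=f_*'/\beta=e^{-\beta\cos x}\sin x$.

\begin{lemma}\label{lem:k}
Every $b$-solution $f$ satisfies
\begin{equation}\label{eq:pohozaev}
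\int H\big(2bf'^2-\Phi(f)\big)\,d\mu=-4b\int k'f'^2\,d\mu.
\end{equation}
Furthermore, $\int_0^\pi k'g^2\rho\,dx=0$, and there is $x_1\in(0,\pi)$ such that $k'>0$ on $[0,x_1)$ and $k'<0$ on $(x_1,\pi]$.
\end{lemma}

\begin{proof}
By \eqref{eq:EL}, the function $G=2bf'^2+\Phi(f)$ satisfies
\begin{equation}\label{eq:G}
G'=4b\beta f'^2\sin x.
\end{equation}
Taking $\chi=1$ in \eqref{eq:ground} shows that $2bf'^2-\Phi(f)=4bf'^2-G$ is centered. On the left of \eqref{eq:pohozaev} we may thus replace $H$ by
\[
H+m=\beta k\sin x-k'=-(k\rho)'/\rho.
\]
Integration by parts gives $\mu((H+m)G)=\mu(kG')$, and \eqref{eq:pohozaev} follows from \eqref{eq:G}.

Testing \eqref{eq:EL} against $Hf$ shows that the left-hand side of \eqref{eq:pohozaev} also equals $\nu(H)-\mu(H)-2b\,\mu(ff'\sin x)$. For $f=f_*$ this is $2m-2\beta\mu_{-\beta}(\sin^2x)=0$. Since $k'g^2\rho$ is even, its integral over $(0,\pi)$ vanishes.

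Finally, $k'(0)=1-m>0$ and $k'(\pi)=-1-m<0$. At a zero of $k'$ in $(0,\pi)$,
\[
k''=\beta k\cos x-\sin x=\frac{m\cos x-1}{\sin x}<0.
\]
So there is exactly one such zero.
\end{proof}

\subsection{Proof of the Monotonicity}

\begin{proposition}\label{prop:compare}
Let $f\in\LS_\beta$ be increasing. Then $f'/g$ is strictly decreasing on $(-\pi,0)$ and on $(0,\pi)$.
\end{proposition}

\begin{proof}
By \eqref{eq:EL}, the Wronskian $Y=\rho\,(f'g'-f''g)$ equals
\[
Y=f'\cos x+c^{-1}f\log f\,\sin x.
\]
Since $(f'/g)'=-Y/(\rho g^2)$, we have to show that $Y>0$ on $(-\pi,\pi)$. Note that $Y(\pm\pi)=0$ and $Y(0)=f'(0)>0$. Put
\[
v=f'/f,\qquad\tau=v-\beta\sin x,\qquad R=\eps-\beta\cos x-c^{-1}\log f.
\]
Direct computation from \eqref{eq:EL} gives
\begin{equation}\label{eq:system}
Y'=-Rf'\sin x,\qquad R'=\beta\sin x-v/c,\qquad\tau'=R-\eps-v\tau.
\end{equation}

On $(-\pi,0)$, the function $R$ is strictly decreasing and $Y'$ has the sign of $R$. In view of its endpoint values, $Y$ either increases throughout, or first increases and then decreases. In both cases $Y>0$ on $(-\pi,0]$.

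Suppose now that $Y\le0$ somewhere in $(0,\pi)$. Then $Y$ attains its minimum over $[0,\pi]$ at some $x_0\in(0,\pi)$, and $Y(x_0)\le0$. We derive a contradiction in three steps.

\emph{Step 1: the values at $x_0$.} From $Y'(x_0)=0$ and $Y''(x_0)\ge0$ we get $R(x_0)=0$ and $R'(x_0)\le0$. Thus $v(x_0)\ge c\beta\sin x_0>\beta\sin x_0$, that is, $\tau(x_0)>0$. Using $R(x_0)=0$ again,
\[
0\ge\frac{Y(x_0)}{f(x_0)}=\tau(x_0)\cos x_0+\eps\sin x_0.
\]
Hence $\cos x_0<0$ and $\tau(x_0)\ge\eps\sin x_0/|\cos x_0|$. Introduce
\[
t(x)=-\beta\cos x,\qquad P=\eps-\tau'=2\eps+v\tau-R.
\]
Then $t_0=t(x_0)\in(0,\beta)$ and
\[
P(x_0)>\eps\Big(2+\frac{\beta\sin^2x_0}{|\cos x_0|}\Big)=\eps\Big(2+\frac{\beta^2-t_0^2}{t_0}\Big).
\]
By \eqref{eq:F}, the three inequalities
\begin{equation}\label{eq:three}
\tau>0,\qquad P>\eps,\qquad Pe^t>1
\end{equation}
hold at $x_0$.

\emph{Step 2: propagation to the origin.} Differentiate $P=2\eps+v\tau-R$ and substitute $v=\tau+\beta\sin x$, $\tau'=\eps-P$ and $1/c=1-\eps$. By \eqref{eq:system}, the result is
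\[
P'+\beta P\sin x=-\tau\big[(P-\eps)+(P+t-1)\big].
\]
Wherever \eqref{eq:three} holds, the bracket is positive, because $P+t-1>e^{-t}+t-1\ge0$. At such points of $[0,x_0]$ we therefore have $\tau'<0$, $P'<0$ and $(Pe^t)'<0$. All three quantities in \eqref{eq:three} thus grow as $x$ decreases, and \eqref{eq:three} persists on the whole of $[0,x_0]$. In particular $P(0)>e^\beta\ge1+\beta$, and so
\begin{equation}\label{eq:contra}
v(0)^2+c^{-1}\log f(0)=P(0)-\eps-\beta>\frac1c.
\end{equation}

\emph{Step 3: the bound from the left half.} By \eqref{eq:G}, $G$ is non-increasing on $[-\pi,0]$. As $0<f(-\pi)<1$, we have $G(0)\le\Phi(f(-\pi))<1$. But $G-1=f^2(2cv^2+2\log f-1)$, so the left-hand side of \eqref{eq:contra} is less than $1/(2c)$. This is the desired contradiction.
\end{proof}

\begin{proof}[Proof of the monotonicity in Theorem \ref{thm:spin}]
Let $f\in\LS_\beta$. Reflection does not change $s_\beta(f)$, so by Lemma \ref{lem:monotone} we may assume that $f$ is increasing. The quotient $f'/g$ is negative on $(-\pi,0)$ and positive on $(0,\pi)$. By Proposition \ref{prop:compare},
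\[
\omega(x)=\frac{f'(x)^2+f'(-x)^2}{g(x)^2}
\]
is strictly decreasing on $(0,\pi)$. Lemma \ref{lem:k} now gives
\[
\int_{-\pi}^\pi k'f'^2\rho\,dx=\int_0^\pi k'(x)\big(\omega(x)-\omega(x_1)\big)g^2\rho\,dx>0.
\]
By \eqref{eq:pohozaev} with $b=c$, this means that $s_\beta(f)<0$.

Every $\varphi\in\PP_\beta$ is odd and strictly monotone \cite[Proposition 3.3]{S}. Hence $p_\beta(\varphi)=-\alpha_\beta\,\mu(\varphi\varphi'\sin x)<0$, as in the proof of \cite[Theorem 1.4]{S}. All elements of $B_\beta$ are therefore negative, and \eqref{eq:dLS} gives $\partial_\beta^+\log\varpi_\beta<0$ for every $\beta>0$. Being Lipschitz, $\log\varpi_\beta$ is strictly decreasing on $[0,\infty)$.
\end{proof}

\section{The Saturation Value of the Log-Sobolev Constant}\label{sec:saturation}

We complete the proof of Theorem \ref{thm:spin}. The upper bound combines a defective Log-Sobolev inequality with a bound on the spectral gap. Both rest on the inequality
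\begin{equation}\label{eq:square}
\int_{-\pi}^\pi\psi'^2\,dx\ge\int_{-\pi}^\pi(\theta'-\theta^2)\,\psi^2\,dx,
\end{equation}
which follows by expanding $\int(\psi'+\theta\psi)^2\,dx\ge0$, provided that $\theta\psi^2$ vanishes at $\pm\pi$.

\begin{proof}[Proof of \eqref{eq:rate}]
Let $\beta\ge3$. By \eqref{eq:eps}, $\eps\ge1/(8\beta)$. Hence $\varpi_\beta-2=2c\eps\ge1/(4\beta)$.

Next let $\varphi\in\PP_\beta$. The function $\psi=\varphi'\sqrt\rho$ vanishes at $\pm\pi$ and solves
\[
-\psi''+\Big(\frac{\beta^2}4\sin^2x+\frac\beta2\cos x\Big)\psi=\frac\psi{\alpha_\beta}.
\]
Take $\theta=\frac\beta2\sin x\cos x+\frac12\tan\frac x2$ and write $\sigma=\beta\sin^2x$. Then
\[
\theta'-\theta^2+\frac{\beta^2}4\sin^2x+\frac\beta2\cos x=\beta-2+\frac{(\sigma-3)^2}4.
\]
So \eqref{eq:square} gives $\alpha_\beta\le1/(\beta-2)$.

Now let $f\in H^1$ with $\|f\|_\beta=1$. Put $z=Z_\beta/(2\pi)$ and $\psi=f\sqrt{\rho/z}$, so that $\mu_0(\psi^2)=1$. We use the ground state identity and the supremum bound of \cite[Section 2]{D}, which carry over to the interval. Since $\sin(\pm\pi)=0$, integration by parts gives
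\begin{gather*}
2\E_\beta(f)-\ent_\mu(f^2)=J-\mu_0(\psi^2\log\psi^2)-\log z,\\
J=\mu_0\Big(2\psi'^2+\frac{\beta^2}2\psi^2\sin^2x\Big).
\end{gather*}
Applying \eqref{eq:square} with $\theta=\frac\beta2\sin x\cos x$, we find
\[
J\ge\mu_0\Big(\big(\beta-2+\tfrac12(\sigma-2)^2\big)\psi^2\Big)\ge\beta-2\ge1.
\]
Moreover $\sup\psi^2\le1+4\pi\sqrt{\mu_0(\psi'^2)}\le10\sqrt J$. The bound $\cos x\le1-2x^2/\pi^2$ shows that $z\le e^\beta/\sqrt\beta$. As $J-\frac12\log J$ is increasing for $J\ge1$,
\[
2\E_\beta(f)-\ent_\mu(f^2)\ge J-\tfrac12\log J-\log10-\beta+\tfrac12\log\beta\ge-2-\log10>-5.
\]
By homogeneity, $\ent_\mu(f^2)\le2\E_\beta(f)+5\|f\|_\beta^2$ for all $f\in H^1$. Rothaus' lemma \cite[Lemma 5.1.4]{BGL} states that
\[
\ent_\mu(f^2)\le\ent_\mu\big((f-\mu(f))^2\big)+2\var_\mu(f).
\]
Combining the two gives $\varpi_\beta\le2+7\alpha_\beta\le2+7/(\beta-2)$.
\end{proof}

\end{document}
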